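# An Elementary Proof of the Characterizations of Strong Regularity in Euclidean Distance Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For the Euclidean distance matrix optimization problem with twice continuously differentiable data, Guo, Qi and Zhang showed that six stability properties are equivalent at a local minimizer satisfying Robinson's constraint qualification. We give a short proof of their theorem. The consequences of the strong second order sufficient condition are drawn from the inequality $T^2\preceq T$ for $0\preceq T\preceq I$. Its necessity comes from the classical second order condition for equality constraints, applied to one test problem. The proof needs no second order tangent sets, no cone reduction, no formula for the derivatives of the projection, and no stability theorem of conic programming.

**Keywords** Euclidean distance matrices · strong second order sufficient condition · constraint nondegeneracy · strong regularity · strong stability

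**Mathematics Subject Classification (2020)** 90C31 · 90C22 · 90C33

## 1 Introduction

Robinson's strong regularity [16] and Kojima's strong stability [9] describe solutions that persist, and remain locally unique, when the data of a problem are perturbed. Sun [18] characterized them at local minimizers of nonlinear semidefinite programs (SDP). Guo, Qi and Zhang [8, Theorem 4] did so for optimization over Euclidean distance matrices (EDM). This paper proves the latter theorem by elementary means.

### 1.1 EDM Optimization: Formulation

Let $\mathcal S^n$ be the space of symmetric matrices of order $n\ge2$. Let $\mathcal K^n_+$ be the cone of those that are positive semidefinite on $\mathbf 1^\perp$, where $\mathbf 1$ is the all-ones vector. The problem is

$$\text{(EDMOP)}\qquad \min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad \operatorname{diag}G(x)=0,\quad G(x)\in\mathcal K^n_+ .\tag{1.1}$$

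Here $\mathcal X$ is a Euclidean space, and $f:\mathcal X\to\mathbb R$ and $G:\mathcal X\to\mathcal S^n$ are of class $\mathcal C^2$.

The theorem of [8], restated as Theorem 3 below, concerns a local minimizer at which Robinson's constraint qualification holds. It says that strong regularity is equivalent to constraint nondegeneracy together with the strong second order sufficient condition (SSOSC), and to four further properties.

### 1.2 Earlier Proofs

The proof in [8] follows Sun [18]; see Bonnans and Ramírez [1] for second-order cones. It has three substantial inputs:

- the spectral description of the generalized Jacobian of the projection onto the cone;
- the no-gap second order optimality conditions, which use second order tangent sets and $\mathcal C^2$-cone reducibility;
- the theorems of Bonnans and Shapiro [2, Theorems 5.24 and 5.35], which link strong regularity to uniform growth and to strong stability.

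Later work reaches such equivalences through generalized second derivatives. Mordukhovich, Nghia and Rockafellar [12] and Chen, Chen, Sun and Zhang [3] use coderivatives of the normal cone mapping. Wang, Ding, Zhang and Zhao [19] and Gfrerer and Outrata [7] use quadratic bundles. Mordukhovich, Tang and Wang [13] use parabolic regularity. These papers also cover problem classes or properties, such as the Aubin property, that we do not treat.

For optimality conditions at a single point of an SDP, more direct arguments are known. Mehlitz [11] gives one for sufficient conditions. Lourenço, Fukuda and Fukushima [10] and Ding and Wright [6] pass to equality constraints through squared slack variables.

### 1.3 Contribution

Two arguments replace the three inputs listed above.

(i) Proposition 1 is a curvature inequality between two points of $\mathcal K^n_+$, with no remainder term. Added to the Taylor expansion of the Lagrangian, it gives uniform growth. Symmetrized and differentiated, it gives the estimate needed for the generalized Jacobian.

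(ii) Theorem 1 shows that, under nondegeneracy, the SSOSC holds as soon as the reference point locally minimizes one explicit test problem. Uniform growth gives this at once. At a local minimizer, strong stability gives it by compactness.

Several ideas are borrowed. The shift that creates strict complementarity in the test problem is Sun's [18], and its zero-diagonal version is from [8]. The kernel argument in Theorem 2 is also Sun's. Testing strong stability with a small concave quadratic is a standard device; compare [2, Section 5.1]. The slack variable in Theorem 1 is a variant of those in [6, 10]. What we add is the use of Proposition 1 and the direct route to the theorem that it opens.

Apart from linear algebra, calculus, basic convexity and the contraction principle, we use three classical facts, all in finite dimensions.

**(F1) Fritz John rule** [17, Theorems 6.12 and 6.14]. Let $x$ locally minimize $f$ subject to $g(x)\in C$, with $f,g$ of class $\mathcal C^1$ and $C$ closed and convex. Then $\tau\nabla f(x)+g'(x)^*y=0$ for some nonzero pair $(\tau,y)$ with $\tau\ge0$ and $y\in\mathcal N_C(g(x))$.

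**(F2) Second order condition for equality constraints** [14, Theorem 12.5]. Let $x$ locally minimize $f$ subject to $g(x)=0$, with $f,g$ of class $\mathcal C^2$ and $g'(x)$ onto. If $f+\langle y,g\rangle$ has zero gradient at $x$, then its Hessian at $x$ is positive semidefinite on $\ker g'(x)$.

**(F3) Clarke's inverse function theorem** [4]. Let $\Phi$ be a locally Lipschitz map of a Euclidean space into itself. If every element of $\partial\Phi(z)$ is nonsingular, then $\Phi$ is a *locally Lipschitz homeomorphism near $z$*. That is, it maps an open neighbourhood of $z$ bijectively onto one of $\Phi(z)$, with Lipschitz inverse.

Section 2 proves the curvature inequality, Section 3 treats the optimality conditions, and Section 4 proves the equivalences.

**Notation.** Matrices carry the trace inner product and the Frobenius norm. We write $X^\dagger$ for the Moore–Penrose inverse and $\operatorname{Diag}$ for the adjoint of $\operatorname{diag}$. For a closed convex set $C$, $\mathcal N_C$ is the normal cone and $\Pi_C$ the projection; the subscript is dropped when $C=\mathcal K^n_+$. Recall that $\Pi_C$ is nonexpansive, and that $p=\Pi_C(z)$ if and only if $z-p\in\mathcal N_C(p)$. Clarke's Jacobian $\partial\Phi(z)$ is the convex hull of the limits of $\Phi'(z^k)$ along points of differentiability $z^k\to z$.

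## 2 Variational Analysis on $\mathcal K^n_+$

### 2.1 The Normal Cone

Let the columns of $E\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For every $A\in\mathcal S^n$ put

$$A_1:=E^TAE .$$

Then $\mathcal K^n_+=\{A:A_1\succeq0\}$, and its polar cone is $(\mathcal K^n_+)^\circ=\{EZE^T:Z\preceq0\}$. If $\Gamma\mathbf 1=0$, then $\Gamma=E\Gamma_1E^T$ and $\langle\Gamma,H\rangle=\langle\Gamma_1,H_1\rangle$ for all $H\in\mathcal S^n$. Hence

$$\Gamma\in\mathcal N(A)\iff A_1\succeq0,\quad \Gamma_1\preceq0,\quad \Gamma\mathbf 1=0,\quad A_1\Gamma_1=0.\tag{2.1}$$

Fix $\bar A\in\mathcal K^n_+$ and $\bar\Gamma\in\bar{\mathcal N}:=\mathcal N(\bar A)$, and set

$$\bar Y:=\bar A+\bar\Gamma,\qquad X:=\bar A_1,\qquad S:=-\bar\Gamma_1,\qquad W_\varepsilon:=(X+\varepsilon I)^{-1}\quad(\varepsilon>0).$$

Let $P$ and $R$ be the orthogonal projectors onto $\ker X$ and onto the range of $S$. Since $XS=0$, we have $PR=RP=R$. By (2.1),

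$$\bar{\mathcal N}-\bar{\mathcal N}=\{\Delta\in\mathcal S^n:\Delta\mathbf 1=0,\ X\Delta_1=0\},\qquad \bar{\mathcal N}^\perp=\{H\in\mathcal S^n:PH_1P=0\}.\tag{2.2}$$

The second set is the lineality space of the tangent cone to $\mathcal K^n_+$ at $\bar A$.

### 2.2 A Curvature Inequality

**Proposition 1** *Let $A,A'\in\mathcal K^n_+$, $\Gamma\in\mathcal N(A)$ and $H:=A'-A$. If $\|A'-\bar A\|\le\varepsilon$, then*

$$\langle-\Gamma,H\rangle\ \ge\ \langle-\Gamma_1,\,H_1W_\varepsilon H_1\rangle .$$

*Proof.* We have $0\preceq A'_1\preceq X+\varepsilon I$, so $T:=W_\varepsilon^{1/2}A_1'W_\varepsilon^{1/2}$ satisfies $0\preceq T\preceq I$. Thus $T\succeq T^2$, which reads $A'_1\succeq A'_1W_\varepsilon A'_1$. Take the inner product with $-\Gamma_1\succeq0$. Since $\Gamma_1A_1=A_1\Gamma_1=0$, each $A'_1$ may then be replaced by $H_1$. □

### 2.3 Generalized Jacobian of the Projection

The next result takes the place of [18, Propositions 2.2 and 2.3] and [8, Propositions 3–6].

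**Proposition 2** *Let $\Psi\in\partial\Pi(\bar Y)$, $Z\in\mathcal S^n$, $H:=\Psi Z$ and $\Delta:=Z-H$. Then, for every $\varepsilon>0$,*

$$\langle\Delta,H\rangle\ge2\langle S,H_1W_\varepsilon H_1\rangle,\qquad \Delta\mathbf 1=0,\qquad X\Delta_1=H_1S.\tag{2.3}$$

*In particular, $\Psi Z=0$ implies $Z\in\bar{\mathcal N}-\bar{\mathcal N}$.*

*Proof.* Let $\Pi$ be differentiable at $Y$, where $\|Y-\bar Y\|<\varepsilon$. Put

$$A(s):=\Pi(Y+sZ),\qquad \Gamma(s):=Y+sZ-A(s),\qquad H(s):=\frac{A(s)-A(0)}s .$$

Then $\Gamma(s)\in\mathcal N(A(s))$, and $\|A(s)-\bar A\|\le\varepsilon$ for small $s$. Apply Proposition 1 to $A(0)$ and $A(s)$ in both orders, add, and divide by $s^2$:

$$\langle Z-H(s),H(s)\rangle\ge\big\langle-\Gamma(0)_1-\Gamma(s)_1,\ H(s)_1W_\varepsilon H(s)_1\big\rangle .$$

Let $s\to0$. Also differentiate the identities $\Gamma(s)\mathbf 1=0$ and $A(s)_1\Gamma(s)_1=0$ at $s=0$. This gives (2.3) for $H=\Pi'(Y)Z$, with the same $W_\varepsilon$ and with $A(0)_1,-\Gamma(0)_1$ in place of $X,S$.

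Letting $Y\to\bar Y$ proves (2.3) whenever $\Psi$ is a limit of derivatives. For fixed $Z$, the matrices $H$ satisfying (2.3) form a convex set, because the two equations are affine in $H$ and $\langle Z-H,H\rangle-2\langle S,H_1W_\varepsilon H_1\rangle$ is concave in $H$. So (2.3) holds on all of $\partial\Pi(\bar Y)$. The last assertion follows from (2.2). □

## 3 Optimality Conditions and Constraint Qualifications

The Lagrangian of (1.1) is $L(x,\zeta,\Gamma):=f(x)+\langle\operatorname{Diag}\zeta+\Gamma,G(x)\rangle$. The KKT conditions are

$$\nabla_xL(x,\zeta,\Gamma)=0,\qquad\operatorname{diag}G(x)=0,\qquad\Gamma\in\mathcal N(G(x)).\tag{3.1}$$

A point $x$ is *stationary* if they hold for some multiplier $(\zeta,\Gamma)$. From now on $(\bar x,\bar\zeta,\bar\Gamma)$ is a fixed KKT point. We use the notation of Section 2 with $\bar A=G(\bar x)$, and write

$$\mathcal B:=G'(\bar x),\qquad\mathcal L:=\nabla^2_{xx}L(\bar x,\bar\zeta,\bar\Gamma).$$

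The point $\bar x$ is *constraint nondegenerate* if

$$\{(\operatorname{diag}\mathcal Bd,\ \mathcal Bd+H):d\in\mathcal X,\ H\in\bar{\mathcal N}^\perp\}=\mathbb R^n\times\mathcal S^n.\tag{3.2}$$

Robinson's constraint qualification is the weaker condition in which $H$ ranges over the whole tangent cone. By orthogonal complementation, (3.2) is equivalent to

$$\mathcal B^*(\operatorname{Diag}\eta+\Delta)=0,\quad\Delta\in\bar{\mathcal N}-\bar{\mathcal N}\quad\Longrightarrow\quad(\eta,\Delta)=0.\tag{3.3}$$

In particular, nondegeneracy makes the multiplier at $\bar x$ unique.

A *$\mathcal C^2$-smooth parametrization* is a pair of $\mathcal C^2$ maps $f(x,u)$, $G(x,u)$, with $u$ in a Euclidean space, that reduce to $f,G$ at some $u=\bar u$. Let $(\mathrm P_u)$ be problem (1.1) with these data. The *canonical* parametrization is $(f(x)-\langle a,x\rangle,\ G(x)+U)$, with $u=(a,U)\in\mathcal X\times\mathcal S^n$ and $\bar u=0$.

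**Lemma 1** *Let $\bar x$ be constraint nondegenerate, and fix a $\mathcal C^2$-smooth parametrization.*

*(i) If $(x,u)$ is close enough to $(\bar x,\bar u)$ and $x$ is a local minimizer of $(\mathrm P_u)$, then $x$ is stationary for $(\mathrm P_u)$.*

*(ii) Along KKT points $(x,\zeta,\Gamma)$ of $(\mathrm P_u)$ with $(x,u)\to(\bar x,\bar u)$, we have $(\zeta,\Gamma)\to(\bar\zeta,\bar\Gamma)$.*

*Proof.* Let $(x^k,u^k)\to(\bar x,\bar u)$, and let $(\tau^k,\zeta^k,\Gamma^k)$ be a Fritz John multiplier of unit norm for $(\mathrm P_{u^k})$ at $x^k$. The conditions (2.1) are closed, so every cluster point $(\tau,\zeta,\Gamma)$ is a Fritz John multiplier of (1.1) at $\bar x$. Subtracting $\tau\nabla_xL(\bar x,\bar\zeta,\bar\Gamma)=0$ and using (3.3), we get $(\zeta,\Gamma)=\tau(\bar\zeta,\bar\Gamma)$. The sequence therefore converges to the unit vector in the direction $(1,\bar\zeta,\bar\Gamma)$. This proves (ii). It also shows that $\tau^k>0$ for large $k$, which with (F1) proves (i). □

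The SSOSC occurs in the main theorem only together with nondegeneracy, so we state it for a single multiplier.

**Definition 1** Writing $H=\mathcal Bd$, let

$$\operatorname{app}:=\{d\in\mathcal X:\operatorname{diag}H=0,\ PH_1R=0\}.$$

The *SSOSC* holds at a constraint nondegenerate point $\bar x$ if

$$q(d):=\langle d,\mathcal Ld\rangle+2\langle S,H_1X^\dagger H_1\rangle>0\qquad\text{for all }d\in\operatorname{app}\setminus\{0\}.$$

This is [8, Definition 3 and (3.5)]. In the notation used there, $R=U_\gamma U_\gamma^T$, $P-R=U_\beta U_\beta^T$, and the second term of $q$ is $-\Upsilon_{G(\bar x)}(\bar\Gamma,H)$. (The printed [8, Definition 2] interchanges two arguments of $\Upsilon$. We follow [18] and the proof of [8, Proposition 6].)

The matrix $W_\varepsilon$ accounts at once for the curvature term in $q$ and for the constraint $PH_1R=0$. The proof is the familiar Finsler–Debreu argument [5].

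**Proposition 3** *If the SSOSC holds, then for some $\varepsilon>0$ the quadratic form*

$$q_\varepsilon(d):=\langle d,\mathcal Ld\rangle+2\langle S,H_1W_\varepsilon H_1\rangle+\varepsilon^{-1}\|\operatorname{diag}H\|^2,\qquad H=\mathcal Bd,$$

*is positive definite on $\mathcal X$.*

*Proof.* As $\varepsilon\downarrow0$, the matrix $W_\varepsilon$ increases and $W_\varepsilon-\varepsilon^{-1}P\to X^\dagger$. Moreover, $\langle S,H_1PH_1\rangle=\|PH_1S^{1/2}\|^2$ vanishes exactly when $PH_1R=0$. So $q_\varepsilon(d)$ increases to $q(d)$ if $d\in\operatorname{app}$, and to $+\infty$ otherwise. The nested open sets $\{q_\varepsilon>0\}$ thus cover the unit sphere. By compactness, one of them contains it. □

We turn to necessity. Put

$$\Sigma:=E(P-R)E^T-\tfrac12(b\mathbf 1^T+\mathbf 1b^T),\qquad b:=\operatorname{diag}\big(E(P-R)E^T\big).$$

Then $\operatorname{diag}\Sigma=0$ and $\Sigma_1=P-R$. The *test problem* is the $\mathcal C^2$-smooth parametrization

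$$(\mathrm T_t)\qquad\min_x\ f(x)-t\|x-\bar x\|^2\quad\text{s.t.}\quad\operatorname{diag}(G(x)+t\Sigma)=0,\quad G(x)+t\Sigma\in\mathcal K^n_+ .$$

We have $P-R\succeq0$ and $(P-R)S=0$. By (2.1), $(\bar x,\bar\zeta,\bar\Gamma)$ is therefore a KKT point of $(\mathrm T_t)$ for all $t\ge0$. This remains true if the quadratic term is deleted.

**Theorem 1** *If $\bar x$ is constraint nondegenerate and is a local minimizer of $(\mathrm T_t)$ for some $t>0$, then the SSOSC holds.*

*Proof.* The matrix $X_t:=X+t(P-R)\succeq0$ satisfies

$$SX_t=0,\qquad X_t^\dagger=X^\dagger+t^{-1}(P-R),\qquad X_t^\dagger X_t=I-R.$$

For $C\in\mathcal S^{n-1}$ with $RCR=0$, let $V_C:=\frac12(I+R)CX_t^\dagger$. Expanding, and using $(I+R)S=2S$, gives

$$V_CX_t+X_tV_C^T=C-RCR=C,\qquad\langle S,V_CX_tV_C^T\rangle=\langle S,CX_t^\dagger C\rangle.\tag{3.4}$$

Since $MX_tM^T\succeq0$ for every square matrix $M$ of order $n-1$, the pair $(\bar x,I)$ is a local minimizer of

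$$\min_{x,M}\ f(x)-t\|x-\bar x\|^2\quad\text{s.t.}\quad\operatorname{diag}G(x)=0,\quad G(x)_1+t(P-R)-MX_tM^T=0 .$$

The derivative of these constraints at $(\bar x,I)$ is

$$(d,V)\mapsto\big(\operatorname{diag}\mathcal Bd,\ (\mathcal Bd)_1-VX_t-X_tV^T\big).\tag{3.5}$$

It is onto. Indeed, by (3.2) and (2.2), every element of $\mathbb R^n\times\mathcal S^{n-1}$ has the form $(\operatorname{diag}\mathcal Bd,(\mathcal Bd)_1-C)$ with $PCP=0$. Then $RCR=0$, and we may take $V=V_C$.

As $SX_t=0$, the Lagrangian of this problem with multiplier $(\bar\zeta,-S)$ equals

$$L(x,\bar\zeta,\bar\Gamma)-t\|x-\bar x\|^2+\langle S,(M-I)X_t(M-I)^T\rangle .$$

Its gradient vanishes at $(\bar x,I)$.

Now let $d\in\operatorname{app}$ and $C:=(\mathcal Bd)_1$. From $PCR=0$ we get $RCR=0$ and $(P-R)CS=0$. By the first identity, $(d,V_C)$ lies in the kernel of (3.5). Then (F2), (3.4) and the second identity give

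$$0\le\langle d,\mathcal Ld\rangle-2t\|d\|^2+2\langle S,CX_t^\dagger C\rangle=q(d)-2t\|d\|^2 .\qquad\square$$

## 4 Sensitivity Analysis

### 4.1 Strong Regularity

Write $p=(x,\zeta,\Gamma)$, $\bar p=(\bar x,\bar\zeta,\bar\Gamma)$ and $\mathcal D:=\mathcal X\times\mathbb R^n\times(\mathcal K^n_+)^\circ$. System (3.1) is the generalized equation

$$0\in\phi(p)+\mathcal N_{\mathcal D}(p),\qquad\phi(p):=\big(\nabla_xL(p),\ \operatorname{diag}G(x),\ -G(x)\big).\tag{4.1}$$

Its *normal map*, in the variable $z=(x,\zeta,Y)$, is

$$F(z):=\phi(\Pi_{\mathcal D}z)+z-\Pi_{\mathcal D}z=\big(\nabla_xL(x,\zeta,Y-\Pi(Y)),\ \operatorname{diag}G(x),\ \Pi(Y)-G(x)\big).\tag{4.2}$$

The zeros of $F$ are the points $(x,\zeta,G(x)+\Gamma)$ with $(x,\zeta,\Gamma)$ a KKT point. In particular, $F(\bar z)=0$ for $\bar z:=(\bar x,\bar\zeta,\bar Y)$. Note that $\Pi_{\mathcal D}\bar z=\bar p$.

**Definition 2** Let $\phi_0(p):=\phi(\bar p)+\phi'(\bar p)(p-\bar p)$. The solution $\bar p$ of (4.1) is *strongly regular* if, for all $\omega$ near $0$, the inclusion $\omega\in\phi_0(p)+\mathcal N_{\mathcal D}(p)$ has exactly one solution in a fixed neighbourhood of $\bar p$, and this solution is Lipschitz in $\omega$.

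The next two lemmas are standard and go back to Robinson [15, 16]. We include their proofs.

**Lemma 2** *Let $\Phi$ be a locally Lipschitz homeomorphism near $\bar z$ with $\Phi(\bar z)=0$. Let $\psi(p,u)$ be a $\mathcal C^1$ map that vanishes at $(\bar p,\bar u)$ together with its partial derivative in $p$. Then, for all $(\omega,u)$ near $(0,\bar u)$, the equation*

$$\Phi(z)+\psi(\Pi_{\mathcal D}z,u)=\omega$$

*has exactly one solution in a fixed ball around $\bar z$. This solution is continuous in $(\omega,u)$ and Lipschitz in $\omega$.*

*Proof.* Let $\kappa$ be a Lipschitz constant of $\Phi^{-1}$. On a closed ball of small radius $\rho$ around $\bar z$, and for $u$ near $\bar u$, the map $z\mapsto\psi(\Pi_{\mathcal D}z,u)$ is $\frac1{2\kappa}$-Lipschitz. For $(\omega,u)$ near $(0,\bar u)$, the map $z\mapsto\Phi^{-1}(\omega-\psi(\Pi_{\mathcal D}z,u))$ is then defined on the ball, is $\frac12$-Lipschitz, and moves $\bar z$ by at most $\rho/2$. It therefore has exactly one fixed point in the ball. The fixed points $z,z'$ for $(\omega,u)$ and $(\omega',u')$ satisfy

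$$\|z-z'\|\le2\kappa\big(\|\omega-\omega'\|+\|\psi(\Pi_{\mathcal D}z,u)-\psi(\Pi_{\mathcal D}z,u')\|\big).\qquad\square$$

**Lemma 3** *The point $\bar p$ is strongly regular if and only if $F$ is a locally Lipschitz homeomorphism near $\bar z$.*

*Proof.* Let $F_0(z):=\phi_0(\Pi_{\mathcal D}z)+z-\Pi_{\mathcal D}z$. The Lipschitz substitutions $p=\Pi_{\mathcal D}z$ and $z=p+\omega-\phi_0(p)$ are inverse bijections between the solutions of $F_0(z)=\omega$ and those of $\omega\in\phi_0(p)+\mathcal N_{\mathcal D}(p)$. At $\omega=0$ they match $\bar z$ with $\bar p$. So $\bar p$ is strongly regular if and only if $F_0$ is a locally Lipschitz homeomorphism near $\bar z$. Lemma 2 with $\psi=\pm(\phi-\phi_0)$ transfers this property from $F_0$ to $F$ and back. □

**Theorem 2** *If $\bar x$ is constraint nondegenerate and the SSOSC holds, then every element of $\partial F(\bar z)$ is nonsingular.*

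*Proof.* By (4.2), $F$ is differentiable at $(x,\zeta,Y)$ exactly when $\Pi$ is differentiable at $Y$. Taking limits and convex combinations shows that every element of $\partial F(\bar z)$ has the form

$$(d,\eta,Z)\mapsto\big(\mathcal Ld+\mathcal B^*(\operatorname{Diag}\eta+Z-\Psi Z),\ \operatorname{diag}\mathcal Bd,\ \Psi Z-\mathcal Bd\big),\qquad\Psi\in\partial\Pi(\bar Y).$$

Let $(d,\eta,Z)$ be in its kernel. Then $H:=\mathcal Bd=\Psi Z$ has zero diagonal. Pair the first component with $d$ and apply Proposition 2, with $\varepsilon$ from Proposition 3:

$$0=\langle d,\mathcal Ld\rangle+\langle Z-H,H\rangle\ge q_\varepsilon(d).$$

Hence $d=0$ and $\Psi Z=0$, so $Z\in\bar{\mathcal N}-\bar{\mathcal N}$ by Proposition 2. The first component now reads $\mathcal B^*(\operatorname{Diag}\eta+Z)=0$, and (3.3) gives $(\eta,Z)=0$. □

### 4.2 Equivalent Characterizations

The last two notions are those of [8, Definitions 5 and 6].

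**Definition 3** The *uniform second order growth condition* holds at $\bar x$ for a given parametrization if there are $c>0$ and a neighbourhood $\mathcal V$ of $\bar x$ with the following property. For all $u$ near $\bar u$, every stationary point $x\in\mathcal V$ and every feasible point $x'\in\mathcal V$ of $(\mathrm P_u)$ satisfy

$$f(x',u)\ge f(x,u)+c\|x'-x\|^2.$$

**Definition 4** The point $\bar x$ is *strongly stable* if every $\mathcal C^2$-smooth parametrization has the following property. For all $u$ near $\bar u$, problem $(\mathrm P_u)$ has exactly one stationary point in a fixed neighbourhood of $\bar x$, and this point is continuous in $u$.

**Theorem 3** (Guo, Qi and Zhang [8, Theorem 4]) *Let $\bar x$ be a local minimizer of EDMOP with Lagrange multiplier $(\bar\zeta,\bar\Gamma)$, and let $\bar Y=G(\bar x)+\bar\Gamma$. The following are equivalent.*

*(a) $\bar x$ is constraint nondegenerate and satisfies the SSOSC.*

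*(b) Every element of $\partial F(\bar x,\bar\zeta,\bar Y)$ is nonsingular.*

*(c) $(\bar x,\bar\zeta,\bar\Gamma)$ is a strongly regular solution of (4.1).*

*(d) $\bar x$ is constraint nondegenerate and satisfies the uniform second order growth condition.*

*(e) $\bar x$ is constraint nondegenerate and strongly stable.*

*(f) $F$ is a locally Lipschitz homeomorphism near $(\bar x,\bar\zeta,\bar Y)$.*

*In (d), the growth condition may be required for all $\mathcal C^2$-smooth parametrizations or for the canonical one alone.*

Robinson's constraint qualification, assumed in [8], is not needed as a separate hypothesis.

*Proof.* Theorem 2, (F3) and Lemma 3 give (a) ⇒ (b) ⇒ (f) ⇔ (c). It remains to prove (f) ⇒ (e) ⇒ (a) and (a) ⇒ (d) ⇒ (a).

**(f) ⇒ (e).** Suppose that $\mathcal B^*(\operatorname{Diag}\eta+\Gamma-\Gamma')=0$ with $\Gamma,\Gamma'\in\bar{\mathcal N}$. For $s>0$, both $\bar Y+s\Gamma$ and $\bar Y+s\Gamma'$ project to $\bar A$. Hence

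$$F(\bar x,\bar\zeta+s\eta,\bar Y+s\Gamma)=F(\bar x,\bar\zeta,\bar Y+s\Gamma').$$

Local injectivity forces $\eta=0$ and $\Gamma=\Gamma'$. This is (3.3), so $\bar x$ is constraint nondegenerate.

Given a $\mathcal C^2$-smooth parametrization, let $\phi(\cdot,u)$ be the map in (4.1) for $(\mathrm P_u)$. Apply Lemma 2 with $\Phi=F$, $\psi(p,u)=\phi(p,u)-\phi(p)$ and $\omega=0$. For $u$ near $\bar u$, the normal map of $(\mathrm P_u)$ has exactly one zero in a fixed ball around $\bar z$. Its first component $x(u)$ is stationary and continuous, with $x(\bar u)=\bar x$. Conversely, let $(x,\zeta,\Gamma)$ be a KKT point of $(\mathrm P_u)$ with $(x,u)$ close enough to $(\bar x,\bar u)$. By Lemma 1(ii), the zero $(x,\zeta,G(x,u)+\Gamma)$ lies in that ball, so $x=x(u)$.

**(e) ⇒ (a).** Recall that $\bar x$ is stationary for $(\mathrm T_t)$ when $t\ge0$. By strong stability and Lemma 1(i), there is a closed ball $\mathcal V$ around $\bar x$ such that

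$$\text{for all small }t\ge0,\ \text{no point of }\mathcal V\setminus\{\bar x\}\text{ is a local minimizer of }(\mathrm T_t).\tag{4.3}$$

Shrink $\mathcal V$ so that $\bar x$ minimizes $f$ over the feasible points of (1.1) in an open set containing $\mathcal V$.

For $t>0$, let $x_t$ minimize the objective of $(\mathrm T_t)$ over its feasible points in $\mathcal V$. These form a compact set containing $\bar x$, so $f(x_t)-t\|x_t-\bar x\|^2\le f(\bar x)$. Any cluster point $x^*$ of $x_t$ as $t\downarrow0$ is thus feasible for (1.1), with $f(x^*)\le f(\bar x)$. It is therefore a local minimizer of $(\mathrm T_0)$, and $x^*=\bar x$ by (4.3).

So for small $t>0$, the point $x_t$ is interior to $\mathcal V$ and is a local minimizer of $(\mathrm T_t)$. By (4.3) again, $x_t=\bar x$. Theorem 1 gives (a).

**(a) ⇒ (d), for every $\mathcal C^2$-smooth parametrization.** Fix $\varepsilon$ as in Proposition 3. Let $(x,\zeta,\Gamma)$ be a KKT point and $x'$ a feasible point of $(\mathrm P_u)$, and let $L_u$ be the Lagrangian of $(\mathrm P_u)$. Put $d:=x'-x$ and $H:=G(x',u)-G(x,u)$.

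All $o(\cdot)$ terms below refer to the joint limit $(x,x',u)\to(\bar x,\bar x,\bar u)$, in which $(\zeta,\Gamma)\to(\bar\zeta,\bar\Gamma)$ by Lemma 1(ii). We have $H=\mathcal Bd+o(\|d\|)$ and $\operatorname{diag}H=0$, so $\operatorname{diag}\mathcal Bd=o(\|d\|)$. Taylor's formula at $x$, where $\nabla_xL_u$ vanishes, and Proposition 1 yield

$$\begin{aligned}f(x',u)-f(x,u)&=L_u(x',\zeta,\Gamma)-L_u(x,\zeta,\Gamma)+\langle-\Gamma,H\rangle\\&\ge\tfrac12\langle d,\mathcal Ld\rangle+\langle-\Gamma_1,H_1W_\varepsilon H_1\rangle+o(\|d\|^2)\\&=\tfrac12q_\varepsilon(d)+o(\|d\|^2).\end{aligned}$$

Since $q_\varepsilon$ is positive definite, the growth condition follows.

**(d), for the canonical parametrization, ⇒ (a).** Take $u=(0,t\Sigma)$ with $t>0$ small and at most the growth constant $c$. Then $\bar x$ is stationary for $(\mathrm P_u)$. The growth inequality at $x=\bar x$ shows that $\bar x$ is a local minimizer of $(\mathrm T_t)$. Theorem 1 gives (a). □

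## 5 Conclusion

We have derived all six characterizations of [8] from one matrix inequality and one test problem. The local optimality of $\bar x$ was used only in the implication (e) ⇒ (a).

The argument depends little on the EDM structure. Take $E=I$ and $\Sigma=P-R$, delete the conditions involving $\mathbf 1$, and replace $\operatorname{diag}G$ by a $\mathcal C^2$ map $h$. The same steps then prove the corresponding six equivalences for the constraints $h(x)=0$, $G(x)\succeq0$, which is the setting of Sun [18].
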